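# BREGMAN PROJECTION METHODS WITHOUT A COMMON SOLUTION: NONEXISTENCE OF APPROXIMATE CYCLES IN $L^p[0,1]$, $p\neq2$, AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, the composition of the projections onto two bounded closed convex sets has a fixed point even when the sets are disjoint. We show that for Bregman projections this can fail even approximately. For $f=\frac1r\|\cdot\|_p^r$ on $L^p[0,1]$, with $1<p,r<\infty$ and $p\ne2$, we construct bounded closed convex sets with $\inf_x\|x-P^f_CP^f_Dx\|>0$. For these kernels we determine exactly which separable infinite-dimensional $L^p$ spaces always admit fixed points, and which always admit approximate ones. In $\ell_p^n$, $p\neq2$, finding an approximate fixed point of a sufficiently small fixed accuracy, for sets in a fixed ball, takes $e^{\Theta(n)}$ projections in the worst case, even for randomized algorithms. The counterexample and the lower bound, stated for a variational residual, also hold for the integral kernel of every strictly convex nonquadratic $C^2$ function, including the entropy.

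**Keywords.** Bregman projection, Inconsistent feasibility problem, Zero displacement, Variational inequality, Oracle complexity, Double inertial method.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 46B20, 90C60.

## 1. Introduction

Many iterative methods seek a point satisfying two conditions by treating them in turn. The basic example is the method of alternating projections onto closed convex sets $C$ and $D$. In a reflexive Banach space $E$, one often fixes a differentiable convex function $f$, called the *kernel*, and uses the Bregman distance and projection [6]:

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad P_Cx=P_C^fx=\operatorname*{argmin}_{y\in C}D_f(y,x).$$

The choice $f=\frac12\|\cdot\|^2$ gives the generalized projection of Alber [1].

Ezugorie [11] recently proposed a double inertial method for finding a common solution of a monotone variational inequality and a Bregman demigeneralized fixed point problem. When the monotone operator is zero and the mapping is $P_D$, the method reads

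$$\begin{cases}\nabla f(w_n)=\nabla f(x_n)+\sum_{i=1}^2\alpha_{n,i}\big(\nabla f(x_{n-i+1})-\nabla f(x_{n-i})\big),\\ z_n=P_Cw_n,\\ \nabla f(x_{n+1})=\gamma_n\nabla f(u_n)+(1-\gamma_n)\big[(1-\beta)\nabla f(z_n)+\beta\nabla f(P_Dz_n)\big].\end{cases}\tag{1.1}$$

Here $\beta$ balances the two conditions, while the anchor weights $\gamma_n$ and the inertial terms tend to zero. As is usual, the analysis in [11] assumes that a common solution exists. Yet one of the intended applications is reconstruction from noisy data, where that assumption can fail. For bounded $C$ and $D$, a limit of (1.1) would then produce a *cycle*, that is, a solution of

$$x=P_Cy,\qquad y=P_Dx.\tag{1.2}$$

We ask whether (1.2) has a solution, and whether any method can find one efficiently.

For metric projections in Hilbert space, both answers are positive. The cycles are the nearest pairs (Cheney and Goldstein [9]), and so they exist for bounded sets. Alternating projections reach any given residual in a number of steps independent of the dimension. Even without boundedness, every finite composition of projections has approximate fixed points. This is Bauschke's solution [3] of the zero displacement conjecture.

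Less is known for Bregman projections; see the survey [8]. A single firmly nonexpansive-type self-map of a bounded closed convex set has a fixed point in a smooth, strictly convex, reflexive space [15]. Bauschke, Combettes and Noll [4] treat inconsistent problems in finite dimension, for jointly convex distances, by alternating projections in the two different arguments of $D_f$. That is a minimization scheme, and it differs from (1.2). For row and column scaling of matrices, convergence to a cycle was proved in [13]. We know of no earlier result that decides the solvability of (1.2) in $L^p$, or its oracle complexity.

We prove the following, for bounded closed convex sets.

1. For nonquadratic $C^2$ integral kernels on $[0,1]$, and for powers of the $L^p[0,1]$ norm with $p\ne2$, problem (1.2) can fail to have even approximate solutions (Theorem 3.4).
2. For the same kernels on $n$ points, with $n$ a large multiple of $8$, every randomized algorithm needs exponentially many projections to reach a certain accuracy that does not depend on $n$ (Theorem 3.5). This covers all choices of inertia, anchoring and memory.
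3. Under the usual assumptions on the kernel, cycles exist if $\nabla f$ is weakly sequentially continuous (Theorem 3.7). For powers of the norm on separable infinite-dimensional $L^p$ spaces, we classify both exact and approximate solvability (Theorem 3.8).

Several tools are adapted from earlier work. Lipschitz self-maps of noncompact convex sets without approximate fixed points were constructed by Lin and Sternfeld [16]. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [14]; see [2] for randomized algorithms and [17] for constant accuracy in the Euclidean norm. Lemma 2.5 is a smooth version of these constructions. Coupling a map with an auxiliary variable is familiar from hardness results for nonconvex min-max problems [10, 5], and our use of random directions follows arguments such as [18]. The new step is Proposition 3.3. It encodes a smooth fixed point problem, with constants independent of the dimension, in just two Bregman projections onto convex sets.

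Section 2 collects the auxiliary results. Section 3 contains the construction and the main theorems. Section 4 compares the cases and discusses their scope.

## 2. Preliminaries

A function $f:E\to\mathbb R$ on a real reflexive Banach space is a *standard kernel* if it is a Legendre function, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. The *power kernels* $\frac1r\|\cdot\|_p^r$ on $L^p(\mu)$, $1<p,r<\infty$, are standard. Their gradient is $\|x\|_p^{r-p}|x|^{p-2}x$.

**Lemma 2.1.** (See [7, 19].) *Let $f$ be a standard kernel and let $C$ be nonempty, closed and convex.*

1. *The map $\nabla f:E\to E^*$ is a bijection. It and its inverse are bounded and uniformly continuous on bounded sets.*
2. *For bounded sequences, $\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle\to0$ implies $\|x_k-y_k\|\to0$.*
3. *A point $z\in C$ equals $P_Cx$ if and only if $\langle\nabla f(x)-\nabla f(z),c-z\rangle\le0$ for all $c\in C$.*

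By coercivity, $P_C$ is bounded on bounded sets. By part 3,
$$\langle\nabla f(P_Cx)-\nabla f(P_Cy),P_Cx-P_Cy\rangle\le\langle\nabla f(x)-\nabla f(y),P_Cx-P_Cy\rangle .$$
Hence $P_C$ is uniformly continuous on bounded sets, with a common modulus for all $C$ in a fixed ball.

**Definition 2.2.** A *pair* $(C,D)$ consists of two nonempty bounded closed convex sets. The *residual* of $(x,y)\in C\times D$ is

$$R(x,y)=\sup_{c\in C}\langle\Delta,c-x\rangle+\sup_{d\in D}\langle\Delta,y-d\rangle,\qquad \Delta=\nabla f(y)-\nabla f(x).\tag{2.1}$$

The pair *has approximate cycles* if $\inf_{C\times D}R=0$.

Both suprema are nonnegative, and $R(x,y)=0$ exactly when (1.2) holds. The residual depends only on the restriction of $f$ to the span of $C\cup D$. Counterexamples therefore pass from a subspace to the whole space.

**Lemma 2.3.** *Let $f$ be standard, let $(C,D)$ be a pair, and put $S=P_CP_D$. Then*

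$$R(Sx,P_Dx)\le\operatorname{diam}(D)\,\|\nabla f(Sx)-\nabla f(x)\|\qquad(x\in E).\tag{2.2}$$

*Moreover, $(C,D)$ has approximate cycles if and only if $\inf_{x\in E}\|x-Sx\|=0$.*

*Proof.* Put $y=P_Dx$. At $(Sx,y)$, the first supremum in (2.1) vanishes. Since $\langle\nabla f(y)-\nabla f(x),y-d\rangle\le0$ for $d\in D$, the second is at most the right side of (2.2). This proves (2.2) and the "if" part.

Conversely, let $R(x,y)\le\eta$. Testing (2.1) with $d=P_Dx$ and using Lemma 2.1(3) gives
$$\langle\nabla f(P_Dx)-\nabla f(y),P_Dx-y\rangle\le\eta.$$
The same inequality holds for the points $P_Cy$ and $x$. So $\|P_Dx-y\|$ and $\|P_Cy-x\|$ tend to zero with $\eta$, and the uniform continuity of $P_C$ finishes the proof. □

**Lemma 2.4.** (Fan [12].) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $G:K\times K\to\mathbb R$ be lower semicontinuous in its first variable, concave in its second, and zero on the diagonal. Then some $z\in K$ satisfies $G(z,z')\le0$ for all $z'\in K$.*

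**Lemma 2.5.** *There is an absolute constant $L\ge1$ with the following property. Let $3\le M\le\infty$, and let $e_1,e_2,\dots$ be $M$ unit vectors in a Hilbert space $X$ with $|\langle e_j,e_k\rangle|\le1/30$ for $j\ne k$. Then there is a $C^2$ map $F:X\to X$ such that:*

*(a) $\|F'\|,\|F''\|\le L$, and each value of $F$ is a combination of at most two of the $e_k$ with coefficients in $[0,1]$.*

*(b) If $\|F(u)-u\|\le1/20$, then $M<\infty$ and $\langle u,e_k\rangle>1/2$ for some $k\ge M-2$.*

*(c) For each integer $j\ge0$ there is a map $F_j$, determined by $M$ and the $e_k$ with $k\le j+5$, such that $F(u)=F_j(u)$ whenever $\langle u,e_k\rangle\le1/2$ for all $k>j$.*

*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac34,\frac34)$. Put
$$g(t)=\sum_k\omega\big(\min\{t,M\}-k\big)e_k .$$
At most two terms are nonzero. The curve $g$ vanishes for $t\le0$ and is constant for $t\ge M-\frac14$. It is smooth, with absolute bounds on its first two derivatives.

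Let $1\le t\le M$, and let $k$ be an integer nearest to $t$. Then
$$\langle g(t),e_k\rangle\ge29/30,\tag{2.3}$$
whereas $|\langle g(t'),e_k\rangle|\le2/30$ for $t'\le t-2$. Therefore
$$\|g(t)-\lambda g(t')\|\ge9/10\qquad(1\le t\le M,\ \ t'\le t-2,\ \ 0\le\lambda\le1).\tag{2.4}$$

Let $\mathcal T$ be the set of multiples of $1/N_0$ in $[0,M]$. Here $N_0$ is an absolute integer, so large that every point of $g(\mathbb R)$ is within $1/20$ of $g(\mathcal T)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{100}]$ and $0$ on $[\frac1{25},\infty)$. Define
$$\theta_\tau(u)=\theta(\|u-g(\tau)\|^2),\qquad m(u)=\sum_{\tau\in\mathcal T}\theta_\tau(u),\qquad t(u)=\frac1{m(u)}\sum_{\tau\in\mathcal T}\tau\,\theta_\tau(u),$$
the last where $m(u)>0$.

Call $\tau$ *active* at $u$ if $\theta_\tau(u)>0$. In that case $\|u-g(\tau)\|<1/5$. By (2.4), any two indices active somewhere in the same ball of radius $1/5$ differ by less than $2$. In particular, $|t(u)-\tau|<2$ for every $\tau$ active at $u$.

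Fix smooth functions $\lambda:\mathbb R\to[0,1]$ and $\chi:\mathbb R\to[-4,4]$ with
$$\lambda=0\text{ on }(-\infty,\tfrac13],\quad\lambda=1\text{ on }[\tfrac23,\infty),\quad\chi=-4\text{ on }(-\infty,\tfrac23],\quad\chi=4\text{ on }[1,\infty).$$
Set
$$F(u)=\lambda(m(u))\,g\big(t(u)+\chi(m(u))\big),$$
with $F(u)=0$ if $m(u)=0$.

(a) On a ball of radius $1/5$, the sums have at most $2N_0$ nonzero terms, and their indices are within $2$ of one index $\tau_0$. Writing $t(u)-\tau_0=\sum(\tau-\tau_0)\theta_\tau(u)/m(u)$ gives absolute bounds for the first two derivatives of $F$ where $m\ge1/3$. Where $m\le1/3$, the map $F$ vanishes. The statement about the values of $F$ follows from the formula.

(b) Let $\|F(u)-u\|\le1/20$. Suppose first that $F(u)\notin g(\mathbb R)$. Since $0\in g(\mathbb R)$, we have $\frac13<m(u)<\frac23$, $t(u)>4$ and $F(u)=\lambda(m(u))\,g(t(u)-4)$. An active $\tau$ satisfies $\tau>2$ and $t(u)-4\le\tau-2$. Then (2.4) contradicts $\|g(\tau)-F(u)\|\le\frac15+\frac1{20}$.

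Thus $F(u)\in g(\mathbb R)$. Choose $\tau\in\mathcal T$ with $\|F(u)-g(\tau)\|\le1/20$. Then $\theta_\tau(u)=1$, so $m(u)\ge1$ and $F(u)=g(t')$ with $t'=\min\{t(u)+4,M\}$. By (2.4), $t'<\tau+2$. Since $t(u)+4>\tau+2$, this forces $M<\tau+2$. An integer $k$ nearest to $\tau$ satisfies $k\ge M-2$, and (2.3) gives $\langle u,e_k\rangle>1/2$.

(c) Under the stated condition, (2.3) shows that no $\tau\ge j+1$ is active at $u$. Define $F_j$ by the same formulas as $F$, with the sums restricted to $\tau<j+1$. It involves $g(t)$ only for $t<j+5$, and hence only the $e_k$ with $k\le j+5$. □

## 3. Main Results

The negative results are proved for the following class of kernels.

**Assumption 3.1.** Let $I$ be an open interval. For a probability space $(\Omega,\mu)$, let $\mathcal U$ be the set of measurable functions with essential range in a compact subset of $I$, and let
$$f(x)=\Psi\Big(\int_\Omega h(x)\,d\mu\Big)\qquad(x\in\mathcal U).$$
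We suppose that:

(A1) $h\in C^2(I)$ is strictly convex and is not a quadratic polynomial.

(A2) $\Psi$ is $C^2$ with $\Psi'>0$ on an open interval containing $h(I)$, and $f$ is strictly convex on $\mathcal U$ for every $(\Omega,\mu)$.

The gradient is $\nabla f(x)=\Psi'(\int h(x))\,h'(x)$, paired with functions by integration. Formula (2.1) then defines $R$ for subsets of $\mathcal U$.

**Remark 3.2.** The assumption covers:

(a) all power kernels with $p\ne2$, by taking $I=(0,\infty)$, $h(s)=s^p$ and $\Psi(t)=t^{r/p}/r$;

(b) all integral kernels $\int h(x)\,d\mu$ with $h$ as in (A1), such as the entropy $h(s)=s\log s$.

**Construction.** Let $\Omega_0$ be a probability space, and put
$$X=L^2(\Omega_0),\qquad Q=\{u\in X:|u|\le2\text{ a.e.}\},\qquad V=Q\times2Q\subset X^2 .$$
Call $F:X\to X$ *admissible* if it is $C^2$, takes values in $Q$, and satisfies $\|F'\|,\|F''\|\le L$, with $L$ from Lemma 2.5. Real $2\times2$ matrices act on $X^2$ in the natural way.

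**Step 1.** Let $\Omega=\Omega_0\times\{1,2\}\times\{1,2\}\times\{\pm1\}$, with uniform probability on the finite factors. For $v_1,v_2\in X^2$, define a function on $\Omega$ by
$$\iota(v_1,v_2)(\omega,i,j,\pm1)=\pm(v_i)_j(\omega).$$
By (A1), we can choose $s_1,s_2\in I$ at which $h''$ takes distinct positive values. Let $a$ and $b$ be the functions equal to $s_i$ and $s_{3-i}$, respectively, at $(\omega,i,j,\pm1)$. Put
$$\kappa=\Psi'\Big(\frac{h(s_1)+h(s_2)}2\Big),\qquad\alpha_i=\frac{\kappa h''(s_i)}4,\qquad\nu=\nabla f(b)-\nabla f(a),\qquad q=\frac{b-a}{\langle\nu,b-a\rangle}.$$
The denominator is positive by strict convexity. Every function that depends only on $i$, such as $\nu$ or $q$, is orthogonal to the range of $\iota$.

**Step 2.** Let $\varepsilon=\min\{1/(10L),1/1536\}$ and $\Lambda=L+1$. For $v=(u,w)\in X^2$, put
$$Bv=(\Lambda w,\,w-u),\qquad\varphi_F(v)=\tfrac12\|v\|^2+\varepsilon\langle w,F(u)\rangle .$$
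On $V$ we have $\|v\|^2\le20$ and $|\langle w,F(u)\rangle|\le8$, and the second derivative of $\langle w,F(u)\rangle$ has norm at most $5L$. Hence, on $V$,
$$|\varphi_F-\varphi_0|\le8\varepsilon,\qquad-1\le\varphi_F\le11,\qquad\tfrac12\,\mathrm{Id}\le\varphi_F''\le\tfrac32\,\mathrm{Id},\tag{3.1}$$
where $\varphi_0=\frac12\|\cdot\|^2$ corresponds to $F=0$.

**Step 3.** For a real $2\times2$ matrix $H$, put
$$U_1=\frac{\alpha_2\,\mathrm{Id}-H}{\alpha_1},\qquad U_2=\frac{\alpha_1\,\mathrm{Id}+H}{\alpha_2}.$$
Then
$$(U_1-U_2)^{\top}H=\Big(\frac{\alpha_2}{\alpha_1}-\frac{\alpha_1}{\alpha_2}\Big)H-\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big)H^{\top}H .$$
The linear term is nonzero because $\alpha_1\ne\alpha_2$. This is where we use that $h$ is not quadratic. By the inverse function theorem, we can fix a small $\rho>0$ and a small $H$ such that $U_1$ is invertible and
$$(U_1-U_2)^{\top}H=\rho\,(\mathrm{Id}-\varepsilon B).\tag{3.2}$$

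**Step 4.** For $\sigma>0$, $v,v'\in X^2$ and $z\in\mathbb R$, put
$$x(v,z)=a+\sigma\,\iota(U_1v,U_2v)-\sigma^2\rho z\,q,\qquad y(v')=b+\sigma\,\iota(v',v').$$
Define
$$C_F=\{x(v,z):v\in V,\ \varphi_F(v)\le z\le11\},\qquad D=\{y(v'):v'\in V\}.\tag{3.3}$$

Both parametrizations are affine isomorphisms onto closed affine subspaces of $L^2(\Omega)$, and neither depends on $F$. By (3.1), the sets (3.3) are nonempty, convex and closed in $L^2$. They lie within $O(\sigma)$ of $a$ and $b$, respectively, in the supremum norm, so they are closed in every $L^p$, $1\le p<\infty$. For small $\sigma$ they are disjoint, and their elements take values in a fixed compact subinterval of $I$.

**Proposition 3.3.** *Let Assumption 3.1 hold. For every sufficiently small $\sigma>0$, with a threshold independent of $\Omega_0$ and of the admissible map $F$, the following holds. If $x=x((u,w),z)\in C_F$, $y\in D$ and $R(x,y)\le\sigma^3$, then $\|u-F(u)\|\le1/20$.*

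*Proof.* Write $v=(u,w)$, $y=y(v')$ and $\Delta=\nabla f(y)-\nabla f(x)$. All error terms refer to $\sigma\to0$. They are uniform in $\Omega_0$, in $F$ and in the points considered, because all functions involved are uniformly bounded.

Since $h'(a)$ is orthogonal to the range of $\iota$, we have $\int h(x)=\int h(a)+O(\sigma^2)$. The same holds for $y$ and $b$. So, in the supremum norm,
$$\Delta=\nu+\sigma\kappa\big[h''(b)\,\iota(v',v')-h''(a)\,\iota(U_1v,U_2v)\big]+o(\sigma).$$
Consequently $\langle\Delta,q\rangle=1+O(\sigma)$. For uniformly bounded $k_1,k_2\in X^2$,
$$\begin{aligned}\sigma^{-1}\langle\Delta,\iota(k_1,k_2)\rangle&=\langle\alpha_2v'-\alpha_1U_1v,k_1\rangle+\langle\alpha_1v'-\alpha_2U_2v,k_2\rangle+o(1)\\&=\langle v'-v,\alpha_2k_1+\alpha_1k_2\rangle+\langle Hv,k_1-k_2\rangle+o(1).\end{aligned}\tag{3.4}$$

Test the second supremum in (2.1) with $d=y(v)$. By (3.4) with $k_1=k_2=v'-v$,
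$$(\alpha_1+\alpha_2)\|v'-v\|^2\le\sigma+o(1).$$
Thus $\|v'-v\|=o(1)$.

Next, test the first supremum with $c=x(\tilde v,\varphi_F(\tilde v))$, where $\tilde v\in V$. By (3.4) and (3.2),
$$\sigma\ge\sigma^{-2}\langle\Delta,c-x\rangle=\rho\big[\langle v-\varepsilon Bv,\tilde v-v\rangle-\varphi_F(\tilde v)+z\big]+o(1).$$
Since $z\ge\varphi_F(v)$, there is a positive $\eta_1=o(1)$ such that
$$\langle v-\varepsilon Bv,\tilde v-v\rangle-\varphi_F(\tilde v)+\varphi_F(v)\le\eta_1\qquad(\tilde v\in V).$$
Replace $\tilde v$ by $v+\sqrt{\eta_1}(\tilde v-v)$. Using (3.1) and $\operatorname{diam}(V)^2\le80$, we get
$$\langle\nabla\varphi_F(v)-v+\varepsilon Bv,\,v-\tilde v\rangle\le61\sqrt{\eta_1}\qquad(\tilde v\in V).$$
Put $\zeta=u-F(u)\in2Q$ and $\eta=61\sqrt{\eta_1}/\varepsilon$. The last inequality says that
$$\langle\Lambda w+F'(u)^*w,\,u-\tilde u\rangle+\langle w-\zeta,\,w-\tilde w\rangle\le\eta\qquad\big((\tilde u,\tilde w)\in V\big).$$

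The choice $(\tilde u,\tilde w)=(u,\zeta)$ gives $\|w-\zeta\|\le\sqrt\eta$. The choice $(F(u),w)$ gives $\langle\Lambda w+F'(u)^*w,\zeta\rangle\le\eta$. As $\|F'(u)\|\le\Lambda-1$, it follows that
$$\|\zeta\|^2\le\langle\Lambda\zeta+F'(u)^*\zeta,\zeta\rangle\le\eta+2\Lambda\sqrt\eta\,\|\zeta\|.$$
Hence $\|\zeta\|\le(2\Lambda+1)\sqrt\eta$, which is at most $1/20$ for small $\sigma$. □

We fix such a $\sigma$ and put $\varepsilon_0=\sigma^3$. This number does not depend on $\Omega_0$ or $F$.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\Omega=[0,1]$ with Lebesgue measure. There are nonempty convex sets $C$ and $D$ of functions with values in a fixed compact subinterval of $I$, closed in every $L^p$ with $1\le p<\infty$, such that*
$$R(x,y)>\varepsilon_0\qquad\text{for all }(x,y)\in C\times D.$$

*Proof.* Take $\Omega_0=[0,1]$, and identify the eight copies of $\Omega_0$ in Step 1 with eight subintervals of $[0,1]$. Apply Lemma 2.5 with $M=\infty$ to the Rademacher functions. The resulting $F$ is admissible by (a), and $\|u-F(u)\|>1/20$ for all $u$ by (b). Proposition 3.3 gives the conclusion for $C=C_F$. □

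In finite dimension a cycle always exists, by Brouwer's theorem, so we consider the cost of finding one. A *query* to $C$ submits a linear functional $\xi$ and receives the minimizer of $f-\xi$ on $C$. For $\xi=\nabla f(x)$, the answer is $P_Cx$. An algorithm may choose its queries adaptively and at random, with unlimited memory and computation.

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $c=10^{-5}$. Let $\Omega$ consist of $n$ equally likely points, where $n$ is a sufficiently large multiple of $8$. There are a compact convex set $D$ and a finite family $\mathcal C$ of compact convex sets, all consisting of functions with values in a compact subinterval of $I$ independent of $n$, with the following property.*

*For every randomized algorithm that knows $f$, $D$ and $\mathcal C$ and makes at most $e^{cn}$ queries, there is $C\in\mathcal C$ for which the probability of producing $(x,y)\in C\times D$ with $R(x,y)\le\varepsilon_0$ is at most $e^{-cn}$.*

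*Proof.* Let $\Omega_0$ have $d=n/8$ equally likely points.

We first show that a query reveals only local information about $F$. Let $x(v,z)$ and $x(v_0,z_0)$ minimize $f-\xi$ on $C_F$ and on $C_0$, respectively, where $C_0$ corresponds to $F=0$. We claim that
$$\|v-v_0\|<1/4.\tag{3.5}$$
Otherwise $\|v-v_0\|^2\ge96\varepsilon$. By (3.1), the midpoint $(\bar v,\bar z)$ of the two parameters then satisfies
$$\bar z\ge\tfrac12\big(\varphi_0(v)+\varphi_0(v_0)\big)-4\varepsilon=\varphi_0(\bar v)+\tfrac18\|v-v_0\|^2-4\varepsilon\ge\varphi_0(\bar v)+8\varepsilon .$$
So $x(\bar v,\bar z)$ lies in both $C_F$ and $C_0$. By strict convexity, the value of $f-\xi$ there is smaller than the larger of the two minimum values. This is a contradiction.

Write $u(\xi)\in Q$ for the first component of $v_0$. It does not depend on $F$. By (3.5), the answer to the query $\xi$ is the unique minimizer of $f-\xi$ on
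$$\{x(v,z):v=(u,w)\in V,\ \|u-u(\xi)\|\le\tfrac14,\ \varphi_F(v)\le z\le11\}.\tag{3.6}$$

Now let $N=\lfloor e^{cn}\rfloor$ and $M=5N+3$. Choose $e_1,\dots,e_M$ independently and uniformly from $\{\pm1\}^{\Omega_0}$. These are unit vectors of $X$. For fixed $u\in Q$ and $j\ne k$, Hoeffding's inequality gives
$$\Pr\big(\langle u,e_k\rangle\ge\tfrac14\big)\le e^{-d/128},\qquad\Pr\big(|\langle e_j,e_k\rangle|>\tfrac1{30}\big)\le2e^{-d/1800}.\tag{3.7}$$
Let $\mathcal E_1$ be the event that the hypothesis of Lemma 2.5 holds. Then $\Pr(\mathcal E_1)\ge1-M^2e^{-d/1800}$. On $\mathcal E_1$, the lemma gives an admissible $F$. Let $\mathcal C$ be the family of the resulting sets $C_F$.

Consider a deterministic algorithm, which we may assume makes exactly $N$ queries. Run it in a simulation that answers the $i$th query $\xi_i$ by minimizing over (3.6), with $F$ replaced by the map $F_{5(i-1)}$ of Lemma 2.5(c). The formulas for this map make sense for every choice of the $e_k$. If a minimizer does not exist or is not unique, or if the next move of the algorithm is undefined, use a fixed default.

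Put $u_i=u(\xi_i)$ for $i\le N$. If the first point of the simulated output has the form $x((u,w),z)$ with $u\in Q$, put $u_{N+1}=u$. Otherwise put $u_{N+1}=0$. By induction, $u_i$ depends only on the $e_k$ with $k\le5(i-1)$. So by (3.7), the event
$$\mathcal E_2:\qquad\langle u_i,e_k\rangle<\tfrac14\quad\text{for all }i\le N+1\text{ and }k>5(i-1)$$
fails with probability at most $(N+1)Me^{-d/128}$.

On $\mathcal E_1\cap\mathcal E_2$, Lemma 2.5(c) shows that $F=F_{5(i-1)}$ on the ball of radius $1/4$ about $u_i$. By (3.6) and induction, the simulation coincides with the true run on $C_F$. If that run succeeded, Proposition 3.3 and Lemma 2.5(b) would give $\langle u_{N+1},e_k\rangle>1/2$ for some $k\ge M-2>5N$. This contradicts $\mathcal E_2$.

Conditionally on $\mathcal E_1$, the probability of success is therefore at most
$$\frac{(N+1)Me^{-d/128}}{1-M^2e^{-d/1800}}\le e^{-cn}$$
for large $n$. For a randomized algorithm, average this bound over its random choices. Some $C\in\mathcal C$ then has success probability at most $e^{-cn}$. □

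**Corollary 3.6.** *Let $1<p,r<\infty$, $p\ne2$, and $f=\frac1r\|\cdot\|_p^r$ on $\ell_p^n$. Fix $\eta>0$, sufficiently small in terms of $p$ and $r$. For pairs in the ball of radius $2$, the optimal worst-case number of Bregman projections needed to find, with probability at least $1/2$, a point with $\|x-P_CP_Dx\|_p\le\eta$ is $e^{\Theta(n)}$.*

*Proof.* The moduli in Section 2 are uniform in $n$, because $\ell_p^n$ is a coordinate subspace of $\ell_p$.

For the lower bound, choose $s_1,s_2$ close to $1$. Transfer the sets of Theorem 3.5 isometrically to a coordinate subspace of dimension $8\lfloor n/8\rfloor$. By (2.2), two further projections turn a point of sufficiently small displacement into an element of $C\times D$ with residual at most $\varepsilon_0$.

For the upper bound, $P_CP_D$ has a fixed point, and its modulus of continuity on the ball is independent of $n$, $C$ and $D$. It suffices to evaluate it on a sufficiently fine net of the ball, which has $e^{O(n)}$ points. □

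We turn to conditions under which cycles do exist.

**Theorem 3.7.** *Let $f$ be a standard kernel on a reflexive space. If $\nabla f$ is weak-to-weak sequentially continuous, then every pair has a cycle.*

*Proof.* Let $u_k\rightharpoonup0$ and $x,y\in E$. By dominated convergence,
$$f(x+u_k)-f(y+u_k)=\int_0^1\langle\nabla f(y+t(x-y)+u_k),x-y\rangle\,dt\longrightarrow f(x)-f(y).$$
If also $v_k\rightharpoonup0$, convexity gives
$$\langle\nabla f(x+u_k)-\nabla f(y+v_k),u_k-v_k\rangle\ge[f(x+u_k)-f(y+u_k)]-[f(x+v_k)-f(y+v_k)],$$
and the right side tends to zero. Hence $(x,y)\mapsto\langle\nabla f(y)-\nabla f(x),y-x\rangle$ is weakly sequentially lower semicontinuous. For fixed $(c,d)$, the same is then true of
$$G\big((x,y),(c,d)\big)=\langle\nabla f(y)-\nabla f(x),\,c-x+y-d\rangle .$$
By the Eberlein–Šmulian theorem, its sublevel sets in $C\times D$ are weakly compact, and so they are weakly closed. The function $G$ is affine in $(c,d)$ and vanishes on the diagonal. Lemma 2.4 yields $(x,y)$ with $R(x,y)=0$. □

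**Theorem 3.8.** *Let $\mu$ be $\sigma$-finite, let $E=L^p(\mu)$ be separable and infinite-dimensional, and let $f=\frac1r\|\cdot\|_p^r$, where $1<p,r<\infty$.*

*(a) If $p=2$ or $\mu$ is purely atomic, and $r=p$, then every pair has a cycle.*

*(b) If $p=2$ or $\mu$ is purely atomic, and $r\ne p$, then every pair has approximate cycles, but some pair has no cycle.*

*(c) If $p\ne2$ and $\mu$ is not purely atomic, then some pair satisfies $\inf_{x\in E}\|x-P_CP_Dx\|>0$.*

*Proof.* In case (c), $E$ contains an isometric copy of $L^p[0,1]$, so Theorem 3.4 and Lemma 2.3 apply. In the other cases, $E$ is isometric to $\ell_p$. For $r=p$, the gradient acts coordinatewise and is weakly sequentially continuous, so (a) follows from Theorem 3.7. It remains to prove the two assertions of (b).

**Part 1: approximate cycles exist.** Fix $\eta>0$. Choose increasing sequences of polytopes $C_k\subset C$ and $D_k\subset D$ with dense unions. By Lemma 2.4, there are $(a_k,b_k)\in C_k\times D_k$ with
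$$\langle(1+\eta)\nabla f(a_k)-\nabla f(b_k),a_k-c\rangle\le0,\qquad\langle\nabla f(b_k)-\nabla f(a_k),b_k-d\rangle\le0\tag{3.8}$$
for all $c\in C_k$ and $d\in D_k$. Pass to a subsequence along which $a_k\rightharpoonup a$, $\nabla f(a_k)\rightharpoonup a^*$, and the limits
$$A_0=\lim\|a_k-a\|,\qquad A_1=\lim\|\nabla f(a_k)-a^*\|$$
exist. Define $b,b^*,B_0,B_1$ in the same way.

Choose $N_k\to\infty$ so slowly that the restrictions of $a_k-a$ and $\nabla f(a_k)-a^*$ to the first $N_k$ coordinates tend to zero in norm. Let $t_k$ be the part of $a_k$ beyond coordinate $N_k$. The corresponding part of $\nabla f(a_k)$ is $\|a_k\|^{r-p}|t_k|^{p-2}t_k$, read as zero if $a_k=0$. Equality in Hölder's inequality gives
$$\lim\langle\nabla f(a_k),a_k-a\rangle=A_0A_1 .$$
The same description shows that $A_0>0$ implies $A_1>0$. Conversely, $A_0=0$ implies $A_1=0$, by continuity of $\nabla f$. We also have $\limsup\langle\nabla f(b_k),a_k-a\rangle\le A_0B_1$. All these statements hold with the two sequences interchanged.

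In (3.8), let $k\to\infty$, and then let $c\to a$ and $d\to b$. We obtain
$$(1+\eta)A_0A_1\le A_0B_1,\qquad B_0B_1\le B_0A_1.$$
Thus $(1+\eta)A_1\le B_1\le A_1$. So $A_1=B_1=0$, and both sequences converge in norm. Passing to the limit in (3.8) gives $R(a,b)\le\eta\operatorname{diam}(C)\sup_C\|\nabla f\|$. Since $\eta$ was arbitrary, $\inf R=0$.

**Part 2: a pair without a cycle.** Write $E=\ell_p^2\oplus_p\ell_p$. Put $a_0=(1,0)$, $b_0=(0,2)$ and $\hat D=\{b_0\}\times\ell_p$. For $x=(a_0+\pi,u)$ with $\|\pi\|\le1/2$, let
$$y=P_{\hat D}x=(b_0,v),\qquad k=\|y\|/\|x\|.$$
The functional $\Delta=\nabla f(y)-\nabla f(x)$ vanishes on the second summand, so
$$v=k^{(p-r)/(p-1)}u .$$
The first coordinate of $\Delta$ is negative. Hence $\Delta$ is a positive multiple of $((-1,m),0)$ for some real $m$. The projection takes place in the span of $\ell_p^2$ and $u$, which embeds isometrically in $\ell_p^3$. So $m=m(\pi,\|u\|)$ is a continuous function of $\pi$ and $\|u\|$.

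For $\pi=0$ we have $m=2^{p-1}k^{r-p}$. If $u=0$, then $k=2$. If $u\ne0$, then $k<2$. Indeed, since $r>1$, the inequality $k\ge2$ would give $\|v\|<k\|u\|$ and $\|b_0\|\le k\|a_0\|$, and hence $\|y\|<k\|x\|$.

As $r\ne p$, the compact set $\{m(0,t):\frac12\le t\le1\}$ lies strictly on one side of $m(0,0)$. We can therefore choose $m_*\in\mathbb R$ and $s\in\{\pm1\}$ such that $\vartheta=s(m-m_*)$ satisfies
$$\vartheta(0,0)>0,\qquad\vartheta(\pi,t)<0\quad\text{for }\tfrac12\le t\le1\text{ and all sufficiently small }\pi.\tag{3.9}$$

Define $\pi_j\in\mathbb R^2$ by $\langle(-1,m_*),\pi_j\rangle=-1/j^2$ and $\langle(0,s),\pi_j\rangle=1/j$. Then $\pi_j\to0$. Index the coordinates of the second summand by $j\ge j_0$, and put
$$C=\Big\{\Big(a_0+\sum_ju_j\pi_j,\ u\Big):u_j\ge0,\ \sum_ju_j\le1\Big\}.$$
This set is bounded and convex. It is closed by Fatou's lemma and because $\pi_j\to0$. Take $j_0$ so large that (3.9) applies throughout $C$. Let $D$ be the intersection of $\hat D$ with a closed ball containing $P_{\hat D}(C)$. Then $P_D=P_{\hat D}$ on $C$.

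Suppose that $(x,y)$ is a cycle, and let $\vartheta$ be evaluated at $x$. Then $x$ maximizes $\Delta$ over $C$, so its second component $u$ maximizes
$$\sum_ju_j\Big(\frac{\vartheta}j-\frac1{j^2}\Big).$$
If $\vartheta\le0$, all the coefficients are negative. Then $x=(a_0,0)$, and (3.9) gives $\vartheta>0$. If $\vartheta>0$, the largest coefficient is positive and is attained at one or two indices. Then $u$ is a probability vector with at most two nonzero entries, so $\frac12\le\|u\|\le1$, and (3.9) gives $\vartheta<0$. Both cases are contradictory. □

For the double inertial method, we obtain the following consequence.

**Corollary 3.9.** *In the setting of Theorem 3.8, let $\{x_n\}$ satisfy (1.1) from any starting points. Suppose that $0<\beta\le1$, $\{u_n\}$ is bounded, $\gamma_n\in[0,1]$, $\gamma_n\to0$ and $\nabla f(w_n)-\nabla f(x_n)\to0$. For the pair in case (c),*
$$\liminf_{n\to\infty}\|x_{n+1}-x_n\|>0.$$
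*For the pair without a cycle in case (b), $\{x_n\}$ does not converge in norm.*

*Proof.* By (1.1), the sequence $\{\nabla f(x_n)\}$ is bounded, and hence so is $\{x_n\}$. Suppose that $x_{n+1}-x_n\to0$ along a subsequence. Along it, $\nabla f(w_n)-\nabla f(x_{n+1})\to0$, so
$$\nabla f(w_n)-\nabla f(z_n)=\beta\big(\nabla f(P_Dz_n)-\nabla f(z_n)\big)+o(1).$$
Since $z_n=P_Cw_n$, Lemma 2.1(3) gives $R(z_n,P_Dz_n)\to0$. This is impossible in case (c). If $x_n\to x$, then $z_n\to P_Cx$, and $(P_Cx,P_DP_Cx)$ is a cycle. This is impossible in case (b). □

## 4. Discussion and Conclusion

**Table 1.** Bounded closed convex sets and the kernel $\frac1r\|\cdot\|_p^r$

| Space and kernel | Cycles always exist | Approximate cycles always exist |
|---|---|---|
| $\ell_p$, $r=p$ (including the classical case $p=r=2$) | Yes | Yes |
| $\ell_p$, $r\ne p$ | No | Yes |
| $L^p[0,1]$, $p\ne2$, any $r>1$ | No | No |

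**Discussion.** When $C\cap D\neq\emptyset$, the Bregman distance to a common point decreases at each projection. For power kernels and sets in a fixed ball, alternating projections then reach a given displacement in a number of steps independent of the dimension. Corollary 3.6 shows that, for $p\ne2$, removing the common point makes the cost exponential for every algorithm that accesses the sets through projections. This happens even for $r=p$, where cycles exist in all of $\ell_p$.

These results do not conflict with the convergence theorem of [11], which assumes a common solution. They concern the equilibria (1.2). Pairs that are nearest in norm still exist, and we make no claim about methods that seek such pairs or minimize a proximity function.

**Remark 4.1 (Applications).**

(i) **Generalized projections.** Take $r=2$ and $p\ne2$. The composition of two of Alber's generalized projections onto bounded sets can have no fixed point in $\ell_p$, and no approximate fixed points in $L^p[0,1]$.

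(ii) **Entropy projections.** Take $h(s)=s\log s$, $\Psi(t)=t$ and $s_1+s_2=2$. The sets in Theorem 3.4 then consist of probability densities, and no two of these densities form a cycle for the Kullback–Leibler projections. By taking $|s_1-s_2|$ and then $\sigma$ small, both sets can be placed uniformly as close to the density $1$ as we wish.

(iii) **Nearly quadratic kernels.** For every $\delta>0$, Theorems 3.4 and 3.5 apply to integral kernels with nonconstant $h''$ satisfying $1\le h''\le1+\delta$. The accuracy $\varepsilon_0$ depends on the kernel, but the exponent $c$ does not.

## Concluding Remark

Without a common solution, a Bregman projection method may have no equilibrium to approach, even approximately, and in finite dimension its equilibria may be exponentially hard to find. For powers of the norm on separable $L^p$ spaces, Theorem 3.8 settles the existence question. We have not characterized the general standard kernels for which every pair has a cycle, or approximate cycles. In particular, we do not know whether the hypothesis of Theorem 3.7 is necessary.
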